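# Seeing More and Saying Less: The Cost of SP Voting with Partial Preferences under Biased Mallows Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a crowd must report before a ground truth ranking of $m$ alternatives can be recovered without knowing the prior or the crowd's bias. The *surprisingly popular* (SP) algorithm can overrule a mistaken majority, but each of its predictions has $m!$ entries. Hosseini, Mandal and Puhan proposed to scale it by asking each voter about only $k$ alternatives.

We first characterize the positive noise models on which SP is correct under every full-support prior. They include the Mallows model with dispersion $\phi$, reweighted by an arbitrary shared bias. We then study this model when exchanging two alternatives changes the bias by at most a constant factor $e^B$.

Suppose that an answer depends on a voter's ranking only through the $k$ alternatives shown to her, and that she receives no other feedback. For fixed $\phi$ and $B\ge\ln(1/\phi)$, the worst-case communication needed for exact recovery, optimized over all elicitation formats and aggregation rules, is $m!/k!$ bits up to a factor $e^{O(m\log\log m)}$. For $\phi=e^{-\theta/m}$ and any $\varepsilon>0$, there are constants $B,c$ such that subsets of size $cm$ and $e^{cm}$ bits cannot guarantee a Kendall-Tau correlation above $\varepsilon$.

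If voters instead consult their complete rankings, three bits per pair suffice. Our algorithm, *Swap-SP*, recovers the ground truth from $O(\log m/(1-\phi)^2)$ voters who know the noise model but need not share a prior. For $\phi\ge1/2$ this is optimal in the worst case, even for an aggregator who knows the model.

## 1 Introduction

Voting averages out the independent errors of a crowd. It cannot remove an error that the voters share. The *surprisingly popular* (SP) algorithm of Prelec, Seung and McCoy [PSM17] corrects such errors by asking each voter for a *vote* and a *prediction* of the other votes. It selects the answer whose support most exceeds what the predictions imply.

For a ranking of $m$ alternatives, a prediction is a distribution over $m!$ outcomes. Hosseini, Mandal, Shah and Shi [HMSS21] replaced it by an ordinal report. Hosseini, Mandal and Puhan [HMP24a] then restricted votes and predictions to subsets of size $k\ll m$, with good experimental results. Their analysis assumes a uniform prior and a concentric mixture of Mallows models. Every group in such a mixture is centered at the truth, so pairwise majority is already correct in a large crowd. This leaves open the case for which SP was designed:

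> *When a shared bias misleads the majority and SP on complete rankings corrects it, can any method do the same with small subsets? If not, what is a small report that works?*

**Our Contributions.** We answer both questions for Mallows noise with an unknown bounded bias. This model arises from SP itself. We show that SP is correct under every prior exactly when the noise is a distance-based model reweighted by a bias (Theorem 1). If SP scores must also order every two rankings that differ by an adjacent swap correctly, the distance must be a weighted Kendall-Tau distance.

The answer to the first question is negative. We allow arbitrary questions and adaptively chosen subsets. As in [HMP24a], a voter reasons from her ranking of the subset alone, and she receives no other feedback.

- For fixed dispersion $\phi$ and a fixed bias bound $B\ge\ln(1/\phi)$, the optimal total communication is $(m!/k!)\,e^{\pm O(m\log\log m)}$ bits (Theorem 2). Subsets of size $o(m)$ therefore cost $(m!)^{1-o(1)}$ bits, about as much as a complete SP prediction.
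- For dispersion $e^{-\theta/m}$ and a large enough constant $B$, subsets of size $o(m)$ and $e^{o(m)}$ bits do barely better than a random ranking in the worst case (Theorem 3).

For the second question, we let the voter consult her whole ranking and predict a peer who agrees with her except possibly on one pair. The resulting algorithm, Swap-SP, uses three bits per pair and needs no common prior. For bounded bias and $\phi\ge1/2$, its number of voters is optimal up to a constant (Theorem 4). Some structure on the noise is necessary: over all models on which SP is correct, even voters who see every alternative must send $(m!)^{1-o(1)}$ bits (Theorem 5).

### 1.1 Related Work

**Information Elicitation.** The closest guarantees for SP voting concern concentric mixtures. Their stated sample bounds grow like $k!$ for a subset [HMP24a] and like $m!$ for a complete ranking [HMP24b]. Chen, Mueller-Frank and Pai [CMP21] recover the state under weak assumptions, and Libgober [Lib21] identifies information structures from hypothetical beliefs. Both elicit beliefs over all states, of which we have $m!$. Frongillo et al. [FMNW25] study the complexity of additional queries in forecast aggregation.

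**Aggregation of Partial Preferences.** Lower bounds are known for computing voting rules with limited communication [CS05] or from subsets [HHT24], and for identifying mixtures of rankings from subsets [MW22]. In those problems the missing information concerns the ballots. In ours, pairwise votes determine the truth, and the aggregator lacks the knowledge needed to interpret them.

**Techniques.** The effect of an exchange on Kendall-Tau distance is standard; see [CPS16], which also gives logarithmic sample bounds for the unbiased Mallows model. Conditioning on the rest of an observation is the idea behind pseudo-likelihood [Bes75]. Our lower bounds adapt information arguments for the index problem [KNR99] and locally decodable codes [KT00]. The bias in Theorem 3 is modeled on associative memories [DHL+17].

## 2 Model

Let $A$ be a set of $m$ alternatives and $\mathcal L(A)$ the set of its rankings. Let $N=\binom m2$. We write $d(\sigma,\pi)$ for the Kendall-Tau distance and $\tau(\sigma,\pi)=1-2d(\sigma,\pi)/N$ for the Kendall-Tau correlation.

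The ground truth $\pi^\star$ is drawn from a prior $P$. Given $\pi^\star$, the voters have independent *ballots* $\sigma_i\sim\Pr_s(\cdot\mid\pi^\star)$. Throughout, priors and noise models give positive probability to every ranking. The voters know the *model* $(P,\Pr_s)$ and the aggregator does not.

In an infinite crowd, ranking $\sigma$ has frequency $f(\sigma)=\Pr_s(\sigma\mid\pi^\star)$. Let $g(\sigma'\mid\sigma)$ be the probability that a voter with ballot $\sigma$ assigns to a peer having ballot $\sigma'$. SP maximizes the prediction-normalized vote

$$
\overline V(\sigma)=f(\sigma)\sum_{\sigma'}\frac{g(\sigma'\mid\sigma)}{g(\sigma\mid\sigma')}
=\frac{\Pr_s(\sigma\mid\pi^\star)}{\sum_\pi P(\pi)\Pr_s(\sigma\mid\pi)},\tag{1}
$$

where the second equality follows from Bayes' rule.

### 2.1 Biased Mallows Noise

Call a noise model *SP-correct* if, for every prior and every $\pi^\star$, the unique maximizer of $\overline V$ is $\pi^\star$. Call it *locally SP-correct* if, for every prior and every $\pi^\star$, each adjacent swap that moves a ranking closer to $\pi^\star$ strictly increases $\overline V$.

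A *quasi-metric* is a function $D$ that vanishes on the diagonal, is positive elsewhere, and satisfies $D(\pi,\sigma)\le D(\pi,\pi')+D(\pi',\sigma)$.

**Theorem 1.** *A noise model is SP-correct if and only if*

$$
\Pr\nolimits_s(\sigma\mid\pi)=h(\sigma)\,e^{-D(\pi,\sigma)}/Z(\pi)
$$

*for a positive function $h$, a quasi-metric $D$, and normalizing constants $Z(\pi)$. It is locally SP-correct if and only if it has this form with $D(\pi,\sigma)=\sum\beta_{ab}$, where the sum is over the pairs on which $\pi$ and $\sigma$ disagree and the $\beta_{ab}$ are positive constants.*

With equal weights we obtain the *biased Mallows model*

$$
\Pr\nolimits_s(\sigma\mid\pi)=h(\sigma)\,\phi^{d(\sigma,\pi)}/Z(\pi),\qquad \phi=e^{-\beta}\in(0,1).\tag{2}
$$

The *bias* $h$ measures the appeal of a ranking regardless of the truth. A constant $h$ gives the model of Mallows [Mal57].

**Assumption 1.** *The bias is $B$-bounded: $h(\sigma')\le e^Bh(\sigma)$ whenever $\sigma'$ is obtained from $\sigma$ by exchanging two alternatives, adjacent or not.*

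We consider both fixed $\phi$ and the scaling $\beta=\theta/m$. Under the latter, an unbiased voter errs on a constant fraction of the pairs; see [BFK23] on why dispersion should be scaled with $m$.

**Example 1.** Let $\beta=\theta/m$ and $h(\sigma)=\phi^{2d(\sigma,\pi_0)}$ for a popular misconception $\pi_0$. This bias is $4\theta$-bounded. If the truth is the reverse of $\pi_0$, the ballots follow the ordinary Mallows model centered at $\pi_0$. The same ballots arise without bias when the truth is $\pi_0$. Votes alone therefore cannot distinguish a ranking from its reverse.

### 2.2 Elicitation Formats

**Subset reports.** In a *$k$-protocol*, the aggregator approaches voters $1,\dots,n$ in turn. It shows voter $i$ a subset $T_i$ of at most $k$ alternatives, which may depend on earlier answers. She returns $\ell$ bits, given by an arbitrary randomized function of $i$, the subset $T_i$, her partial ranking $\sigma_i|_{T_i}$, and the entire model. The aggregator then outputs a ranking $\widehat\pi$. The *cost* is $W=n\ell$.

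A protocol may be randomized and may depend on $m$, $\phi$ and $B$. The definition covers all combinations of `Top`, `Approval` and `Rank` reports in [HMP24a], with any aggregation rule. It also covers confidence reports and higher-order predictions at finite precision.

**Swap reports.** Fix a pair $a,b$ and a ballot $\sigma$. Its *cell* consists of $\sigma$ and the ranking obtained by exchanging $a$ and $b$. Write $\sigma^{ab}$ for the member that has $a$ above $b$, and $\sigma^{ba}$ for the other. If the truth is $\pi$, the share of this cell that prefers $a$ is

$$
u(\pi)=\frac{\Pr_s(\sigma^{ab}\mid\pi)}{\Pr_s(\sigma^{ab}\mid\pi)+\Pr_s(\sigma^{ba}\mid\pi)}.
$$

Voter $i$ draws a ranking $\pi_i'$ from her belief about the truth and reports three bits.

- **Vote:** $v_i=1$ if her ballot has $a$ above $b$, and $v_i=0$ otherwise.
- **Prediction:** $p_i\sim\mathrm{Bernoulli}(u(\pi_i'))$, the vote of an imagined peer in her cell.
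- **Guess:** $\gamma_i=1$ if $\pi_i'$ has $a$ above $b$, and $\gamma_i=0$ otherwise.

Sampled predictions are also used in the analysis of [HMP24a]. We consider two formats.

- `Adjacent`: The voter reports on the $m-1$ pairs that are consecutive in her own ballot.
- `Close-Call`: The voter reports on any requested pair. In drawing $\pi_i'$, she supposes that the two alternatives are consecutive in the truth. This supposition need not be true.

Subject to that supposition, her belief may depend on her ballot in any way. It need not be a Bayesian posterior. Reports of different voters are independent given $\pi^\star$.

## 3 Aggregation Algorithm for Swap Reports

**Swap-SP.** Fix a failure probability $\delta\in(0,1)$ and let $L=\ln(2m^2/\delta)$. For each pair $a,b$, let $n_{ab}$ be the number of reports and let the *surprise* $S_{ab}$ be the average of $v_i-p_i$.

1. If $S_{ab}>\sqrt{2L/n_{ab}}$, declare $a\succ b$.
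2. If $S_{ab}<-\sqrt{2L/n_{ab}}$, declare $b\succ a$.
3. Otherwise, follow the majority of the guesses.

Rank the alternatives by their number of wins. Ties and pairs without reports are resolved arbitrarily. The algorithm uses none of $P$, $h$, $\phi$ and $B$.

Its analysis rests on the following lemma. Define

$$
\Delta=\frac{\sinh\beta}{\cosh\beta+\cosh B}\ \ge\ \frac{\tanh(\beta/2)}{\cosh B}\ \ge\ \frac{1-\phi}{2e^B}.
$$

**Lemma 1 (Swap lemma).** *Consider model (2) under Assumption 1. For each cell there are $u_-,u_+\in[0,1]$ with $u_+-u_-\ge\Delta$ such that $u(\pi)\ge u_+$ if $\pi$ has $a$ above $b$, and $u(\pi)\le u_-$ otherwise. Equality holds if $a$ and $b$ are consecutive in the ballot or in $\pi$.*

In both formats, the expected prediction thus lies in $[u_-,u_+]$. The actual share lies at or beyond the endpoint on the side of the truth, so the expected surprise never has the wrong sign. It can be small only if most guesses are already right.

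## 4 Analysis of Communication Complexity

We first observe that small subsets contain enough information.

**Lemma 2.** *Consider model (2) under Assumption 1. For any two distinct ground truths, the vote share of some pair differs by at least $\Delta^2/(\beta m^2)$.*

For fixed $B$, in either regime of dispersion, an aggregator who knows $h$ can therefore recover $\pi^\star$ from polynomially many pairwise votes. The next theorem gives the price of not knowing $h$.

**Theorem 2.** *Fix $\phi\in(0,1)$ and $B\ge\ln(1/\phi)$. Let $W^\star(m,k)$ be the least cost of a $k$-protocol that recovers $\pi^\star$ with probability at least $4/5$ in model (2), for every prior and every $B$-bounded bias. There is a constant $C$ such that, for all large $m$ and all $2\le k\le m$,*

$$
\frac{m!}{k!}\,(C\ln m)^{-m}\ \le\ W^\star(m,k)\ \le\ \frac{m!}{k!}\,C^m.
$$

*The lower bound holds even for recovering the top alternative.*

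For $k=\alpha m$, the cost is $(m!)^{1-\alpha+o(1)}$. In particular, when $k=o(m)$, no method whose cost is polynomial in $m$ and $k!$ is correct throughout this class.

One might still hope for approximate recovery, which is what experiments measure. With scaled dispersion this also fails.

**Theorem 3.** *For every $\theta>0$ and $\varepsilon\in(0,1)$ there are $B,c>0$ such that the following holds for all large $m$. Let $\phi=e^{-\theta/m}$ and $k\le cm$. For every $k$-protocol of cost at most $e^{cm}$, there are a prior and a $B$-bounded bias for which $\mathbb E\,\tau(\widehat\pi,\pi^\star)\le\varepsilon$ in model (2).*

In both theorems, probabilities include the draw of $\pi^\star$ from the prior, so failure is not confined to unlikely truths. By Theorem 1, SP on complete rankings is correct in an infinite crowd on all of these instances.

The full proofs are in Appendix A. The bias in Theorem 3 is a sum of exponentially many "narratives", and the truth activates the one it most resembles. That narrative adds several decoy rankings, each influencing the ballots exactly as the truth does. All voters know the decoys of every narrative. However, a voter who sees a small subset cannot tell which narrative is active, so she does not know which decoys to report. The following lemma makes this precise. Let $s_k$ be the number of subsets of $A$ of size at most $k$.

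**Lemma 3 (Lookup lemma).** *Let $R_1,\dots,R_M$ be i.i.d. "records" with finite range, and let $Y$ be independent and uniform on $\{1,\dots,M\}$. Suppose the model given to the voters is a function of the records. Let $\mu(y,R)$ be ballot distributions under which, whenever $|T|\le k$, each ranking of $T$ has probability at most $\Gamma/|T|!$.*

*Run a $k$-protocol of cost $W$ on independent ballots from $\mu(Y,R_Y)$. Then $(Y,R_Y,\widehat\pi)$ is within total variation distance*

$$
\frac1m+\sqrt{\frac{W\,s_k\,\lceil\Gamma\ln(mW)\rceil}{M}}\tag{3}
$$

*of a triple $(Y,R,\widehat\pi')$ in which $Y$ is uniform, $R$ is an independent record, and $\widehat\pi'$ is conditionally independent of $(Y,R)$ given $\mu(Y,R)$.*

## 5 Analysis of Sample Complexity

Both obstacles disappear when voters consult their complete ballots.

**Theorem 4.** *Consider model (2) under Assumption 1, with any ground truth and any voter beliefs. Let $n_0=128L/\Delta^2$. Swap-SP returns $\pi^\star$ with probability at least $1-\delta$ in each of the following cases:*

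*(a) Every pair receives `Close-Call` reports from at least $n_0$ voters.*

*(b) At least $2m\,e^{B+2\beta m}n_0$ voters give `Adjacent` reports.*

*Conversely, let $\phi\ge1/2$ and $h\equiv1$. Any rule that knows the model, sees complete ballots, and recovers every ground truth with probability at least $1/2$ needs $\Omega(\log m/(1-\phi)^2)$ voters.*

For fixed $B$ and $\delta$, part (a) uses $O(\log m/(1-\phi)^2)$ voters who answer about all pairs. In the setting of Theorem 2, this is $O(m^2\log m)$ bits in total. Alternatively, merge sort with the same pairwise test uses at most $m\lceil\log_2m\rceil\lceil n_0\rceil$ voters, each sending three bits about a single pair.

Part (b) needs no supposition about the truth. In the setting of Theorem 3, it gives exact recovery from $O(m^3\log m)$ voters.

The proof of (a) is unchanged if voter $i$ has her own $B$-bounded bias and dispersion $\phi_i\le\phi$, and predicts a peer with the same parameters. It therefore covers mixtures of experts and non-experts who know their own group.

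Finally, a complete view is not enough on the whole class of Theorem 1.

**Theorem 5.** *For every $m$-protocol of cost at most $m!/3^m$, there is an SP-correct noise model on which, under the uniform prior, the protocol recovers $\pi^\star$ with probability $o(1)$. On the same model, an aggregator who knows the noise succeeds with probability $1-o(1)$ from $O(m\log m)$ ballots.*

## 6 Discussion and Future Work

Eliciting partial preferences limits both what a voter considers and what she reports. Under biased Mallows noise, the first limit is expensive and the second is cheap.

The lower bounds are worst-case statements and do not contradict the experiments of [HMP24a]. Their biases have exponentially long descriptions. Some such complexity is unavoidable, since a voter could transmit a short description. The bounds also depend on limited feedback. If the aggregator can choose adaptively among $q$ questions per subset, the same proofs bound $qW$ in place of $W$. With unrestricted feedback, it could forward the vote shares to one voter and ask for the answer.

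Swap-SP assumes that predictions reflect the correct bias and dispersion. Whether people can make them accurately is an experimental question that we have not tested. It also remains open whether a scalable method exists for unbounded biases whenever an informed aggregator needs only polynomially many ballots.

## Appendix A: Missing Proofs

Write $\chi_{ab}(\sigma)=1$ if $\sigma$ has $a$ above $b$, and $-1$ otherwise. Inversion tables relative to $\pi$ identify rankings $\sigma$ with vectors $(I_1,\dots,I_m)$, where $0\le I_i<i$ and $d(\sigma,\pi)=\sum_iI_i$. We use three consequences.

**(F1)** At most $\binom{t+m}{m}$ rankings lie within integer distance $t$ of a given ranking.

**(F2)** Let $F(x)=\sum_\sigma e^{-xd(\sigma,\pi)}=\prod_{i=1}^m\sum_{v=0}^{i-1}e^{-xv}$. For $x>0$ and an integer $j\ge1$, we have $F(x)\le j^mF(jx)$, because $e^{-xv}\le e^{-jx\lfloor v/j\rfloor}$. In particular, an unbiased Mallows ballot is at distance at least $t$ from its center with probability at most
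$$e^{-\beta t/2}F(\beta/2)/F(\beta)\le2^me^{-\beta t/2}.$$

**(F3)** Let $m\ge3$ and $x>0$. Compare a fixed ranking of at most $m$ alternatives with a uniformly random one. By Hoeffding's inequality, the number of agreeing pairs minus the number of disagreeing pairs exceeds $xN$ with probability at most $e^{-x^2m/6}$. The same bound holds for falling below $-xN$.

### A.1 Proof of Theorem 1

Abbreviate $\Pr_s$ to $K$. Suppose first that $K$ has the stated form. By (1),

$$
\frac1{\overline V(\sigma)}=Z(\pi^\star)\sum_\pi\frac{P(\pi)}{Z(\pi)}\,e^{D(\pi^\star,\sigma)-D(\pi,\sigma)}.
$$

By the triangle inequality, each exponent is at least $-D(\pi,\pi^\star)$, its value at $\sigma=\pi^\star$. If $\sigma\ne\pi^\star$, the inequality is strict for the term $\pi=\sigma$. Hence $K$ is SP-correct.

Conversely, let $K$ be SP-correct. Define

$$
h(\sigma)=\sum_\pi K(\sigma\mid\pi),\qquad
D(\pi,\sigma)=\ln\frac{K(\pi\mid\pi)}{h(\pi)}-\ln\frac{K(\sigma\mid\pi)}{h(\sigma)}.
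$$

Then $K$ has the stated form. Correctness under the uniform prior gives $D(\pi,\sigma)>0$ for $\sigma\ne\pi$. Now take the truth to be $\pi'$ and let the prior tend to the point mass at $\pi$. In the limit, $\overline V(\pi')\ge\overline V(\sigma)$ gives

$$
0\le\ln\frac{K(\pi'\mid\pi')\,K(\sigma\mid\pi)}{K(\pi'\mid\pi)\,K(\sigma\mid\pi')}=D(\pi,\pi')+D(\pi',\sigma)-D(\pi,\sigma).
$$

So $D$ is a quasi-metric.

For the local statement, consider an edge $e=(\sigma,\sigma')$, where $\sigma$ has $a$ immediately above $b$ and $\sigma'$ swaps them. Let $r_e(\pi)=K(\sigma\mid\pi)/K(\sigma'\mid\pi)$. By (1), the ratio $\overline V(\sigma)/\overline V(\sigma')$ equals $r_e(\pi^\star)$ divided by the average of $r_e$ with weights proportional to $P(\pi)K(\sigma'\mid\pi)$. As $P$ varies, all positive weights occur.

Local correctness is therefore equivalent to the following condition. Each $r_e$ is nonconstant, attains its maximum whenever $\chi_{ab}=1$, and attains its minimum whenever $\chi_{ab}=-1$. Equivalently,

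$$
\ln r_e(\pi)=c_e+\beta_e\,\chi_{ab}(\pi)\quad\text{with }\beta_e>0.\tag{4}
$$

A weighted Kendall-Tau model satisfies (4) with $\beta_e=\beta_{ab}$.

Suppose conversely that (4) holds. The constant function and the functions $\chi_{ab}$, one for each unordered pair, are linearly independent, since a suitable adjacent swap changes just one of them. Take two edges $e,e'$ that swap the same pair $a,b$. Join their corresponding endpoints by shortest paths, which never swap $a$ and $b$. Around the resulting closed walk, the log-likelihood ratios sum to zero for every $\pi$. The coefficient of $\chi_{ab}$ in this sum is $\beta_e-\beta_{e'}$. Thus $\beta_e$ depends only on the pair, and we call it $\beta_{ab}$.

The change in
$$\ln K(\sigma\mid\pi)-\tfrac12\sum_{\{a,b\}}\beta_{ab}\chi_{ab}(\sigma)\chi_{ab}(\pi)$$
along any edge is now independent of $\pi$. The graph of adjacent swaps is connected, so this expression is a function of $\sigma$ plus a function of $\pi$. This is the required form. ∎

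### A.2 Proof of Theorem 2

**Upper bound.** Any two rankings are related by fewer than $m$ exchanges, so $\max h/\min h\le e^{Bm}$. By (F2), there is an integer $t=O(m)$ such that a ballot lies within distance $t$ of $\pi^\star$ with probability at least $0.9$.

Show the first voter any subset $T$ of size $k$. She lists every $\pi$ whose restriction to $T$ is within distance $t$ of her partial ranking. By (F1), the list has at most $2^{t+m}m!/k!$ entries. It contains $\pi^\star$ with probability at least $0.9$.

Let $\zeta=\Delta^2/(\beta m^2)$. With each entry she reports its $N$ pairwise vote shares to accuracy $\zeta/8$. Polynomially many further voters vote on pairs, which estimates all actual shares to accuracy $\zeta/8$ with probability at least $0.9$. The aggregator returns the entry closest to these estimates in the maximum norm. On these two events, Lemma 2 shows that it returns $\pi^\star$. The cost is $e^{O(m)}m!/k!$.

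**Lower bound.** Fix alternatives $a,b$ and let $t=\lceil6m\ln m/\beta\rceil$. Greedily choose rankings $z_1,\dots,z_M$, all beginning with $a,b$, at pairwise distances greater than $2t$. By (F1), for some constant $C_0$ we can ensure

$$
M\ge(m-2)!\Big/\binom{2t+m}{m}\ge(m-2)!\,(C_0\ln m)^{-m}.
$$

The balls $E_y$ of radius $t$ around the $z_y$ are disjoint.

Let each record $R_y=(\xi_y,x_y)$ consist of two independent uniform signs. Set

$$
h(\sigma)=e^{\beta\xi_y\chi_{ab}(\sigma)/2}\quad\text{for }\sigma\in E_y,
$$

and $h=1$ outside the balls. This bias is $\beta$-bounded, hence $B$-bounded.

Draw $Y$ uniformly. Let $\pi^\star=z_Y$ if $x_Y=1$, and let it be $z_Y$ with $a,b$ swapped otherwise. Given $h$, the truth has the uniform distribution $P_0$ on these $2M$ rankings. Give the voters the prior $P=0.99P_0+0.01U$, where $U$ is uniform on $\mathcal L(A)$. We first analyze $\pi^\star\sim P_0$.

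Let $d'$ count disagreements on pairs other than $\{a,b\}$, and define

$$
\mu(y,R_y)(\sigma)\ \propto\ \phi^{d'(\sigma,z_y)}\,e^{\beta(\xi_y+x_y)\chi_{ab}(\sigma)/2}.
$$

The true ballot distribution and $\mu(Y,R_Y)$ have the same conditional distribution on $E_Y$. Both have density at most $e^\beta$ relative to the unbiased Mallows model centered at $\pi^\star$. A ballot outside $E_Y$ is at distance at least $t$ from $\pi^\star$. By (F2), the two distributions are therefore within total variation distance $e^\beta2^mm^{-3m}$.

Suppose $W\le(m!/k!)(3C_0\ln m)^{-m}$. Since $n\le W\le m!$, replacing all ballots by draws from $\mu(Y,R_Y)$ changes probabilities by $o(1)$. Apply Lemma 3 with $\Gamma=k!$ and $s_k\le2^m$. The fraction in (3) is at most $(2/3)^m\,\mathrm{poly}(m)$, so (3) is $o(1)$.

The distribution $\mu(Y,R)$ depends only on $Y$ and $\xi+x$. With probability $1/2$ we have $\xi+x=0$. Conditional on this event and on $Y$, the sign $x$ is uniform. Hence $\widehat\pi'$ has the correct top alternative with probability at most $3/4$.

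Some fixed choice of $h$ thus gives success probability at most $3/4+o(1)$ under $P_0$. Under $P$, the success probability is at most $0.76+o(1)<4/5$. ∎

### A.3 Proof of Theorem 3

Let $\beta=\theta/m$ and set

$$
\eta=\frac\varepsilon8,\qquad r=\Big\lceil\frac{16}{\varepsilon^2}\Big\rceil,\qquad
\Lambda=\max\Big\{2r,\frac{384}{\theta\eta}\Big\},\qquad \lambda=\Lambda\beta,
$$

$$
B=3\theta\Lambda,\qquad \kappa=\min\Big\{\frac{\eta^2}{96},\frac{\theta\eta}{24}\Big\},\qquad M=\lceil e^{\kappa m/2}\rceil.
$$

**The instance.** A record is $R_y=(z_y,\pi_{y,1},\dots,\pi_{y,r})$. The ranking $z_y$ is uniform. Given $z_y$, each $\pi_{y,j}$ independently keeps the first $\lceil\eta m\rceil$ positions of $z_y$ and shuffles the rest uniformly. Define probability distributions $Q_y$ and a bias $h$ by

$$
Q_y(\sigma)\propto\exp\Big(-\lambda d(\sigma,z_y)-\beta\sum_{j<r}d(\sigma,\pi_{y,j})\Big),\qquad h=\sum_{y=1}^MQ_y.
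$$

An exchange changes a Kendall-Tau distance by at most $2m$, and $2m(\lambda+r\beta)\le B$. Hence every $Q_y$ is $B$-bounded, and so is $h$.

Draw $Y$ uniformly and let $\pi^\star=\pi_{Y,r}$. The rankings $\pi_{y,r}$ do not enter $h$. Given all the other entries of the records, $\pi^\star$ has a distribution $P_0$ determined by $z_1,\dots,z_M$. Give the voters the prior $P=(1-\varepsilon/4)P_0+(\varepsilon/4)U$. Again we first analyze $\pi^\star\sim P_0$.

The ballot distribution is a mixture. Its $y$-th component is proportional to $Q_y(\sigma)e^{-\beta d(\sigma,\pi^\star)}$ and has weight proportional to

$$
w_y=\mathbb E_{\sigma\sim Q_y}\,e^{-\beta d(\sigma,\pi^\star)}.
$$

Component $Y$ is

$$
\mu(Y,R_Y)(\sigma)\propto\exp\Big(-\lambda d(\sigma,z_Y)-\beta\sum_{j\le r}d(\sigma,\pi_{Y,j})\Big).\tag{5}
$$

**One component dominates.** The triangle inequality and $r\beta\le\lambda/2$ give

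$$
e^{-3\lambda d(\sigma,z_y)/2}\le Q_y(\sigma)/Q_y(z_y)\le e^{-\lambda d(\sigma,z_y)/2}.
$$

By (F2),

$$
\mathbb E_{Q_y}e^{\lambda d(\sigma,z_y)/4}\le F(\lambda/4)/F(3\lambda/2)\le6^m.
$$

Since $\beta\le\lambda/4$, Jensen's inequality gives $\mathbb E_{Q_y}e^{\beta d(\sigma,z_y)}\le6^{4m/\Lambda}\le e^{8m/\Lambda}$. A second application gives $\mathbb E_{Q_y}e^{-\beta d(\sigma,z_y)}\ge e^{-8m/\Lambda}$. By the triangle inequality,

$$
\big|\ln w_y+\beta d(z_y,\pi^\star)\big|\le8m/\Lambda.\tag{6}
$$

The rankings $\pi^\star$ and $z_Y$ agree on every pair that meets the first $\lceil\eta m\rceil$ positions, and these form at least an $\eta$ fraction of all pairs. For $y\ne Y$, the ranking $z_y$ is uniform and independent of $\pi^\star$. By (F3), with probability at least $1-Me^{-\kappa m}$,

$$
\tau(z_Y,\pi^\star)\ge3\eta/4\qquad\text{and}\qquad\tau(z_y,\pi^\star)\le\eta/4\quad\text{for all }y\ne Y.
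$$

On this event, $d(z_y,\pi^\star)-d(z_Y,\pi^\star)\ge\eta N/4\ge\eta m^2/12$ for every $y\neq Y$. Then (6) gives

$$
w_y/w_Y\le\exp(-\theta\eta m/12+16m/\Lambda)\le e^{-\kappa m}.
$$

Replacing all ballots by draws from (5) therefore changes the joint distribution by at most $(W+1)Me^{-\kappa m}$ in total variation.

**Applying the lookup lemma.** Distribution (5) is also $B$-bounded. Any two rankings of a set $T$ with $|T|\le k$ are related by fewer than $k$ exchanges. Applying these exchanges to complete ballots shows that their probabilities differ by a factor of at most $e^{Bk}$. We may thus take $\Gamma=e^{Bk}$.

For $k\le cm$ and $c\le1/2$ we have $s_k\le e^{H(c)m}$, where $H$ is the binary entropy in nats. Choose $c>0$ so small that $c+H(c)+Bc<\kappa/2$. Then both (3) and the replacement error are $o(1)$.

**The truth is hidden among the decoys.** Consider the triple $(Y,R,\widehat\pi')$ from Lemma 3, with $R=(z,\pi_1,\dots,\pi_r)$. Permuting $\pi_1,\dots,\pi_r$ changes neither the law of $R$ nor distribution (5). Hence

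$$
\mathbb E\,\tau(\widehat\pi',\pi_r)=\frac1r\sum_{j=1}^r\mathbb E\,\tau(\widehat\pi',\pi_j)
\le\frac1N\sum_{\{a,b\}}\mathbb E\Big|\frac1r\sum_{j=1}^r\chi_{ab}(\pi_j)\Big|.
$$

Condition on $z$. At most a $2\lceil\eta m\rceil/m$ fraction of the pairs meet its fixed positions. For each other pair, the $r$ signs are independent and uniform, so the expectation is at most $1/\sqrt r$. The right side is thus at most $\varepsilon/2+o(1)$.

By averaging, some fixed model has expected correlation at most $\varepsilon/2+o(1)$ under $P_0$. Under $P$, it is at most $3\varepsilon/4+o(1)\le\varepsilon$. ∎

### A.4 Proof of Theorem 4

Fix a pair with $a$ above $b$ in $\pi^\star$. Condition on the cells of all voters for this pair. This determines who reports in either format, and the reports remain independent.

For a reporting voter, Lemma 1 gives $\mathbb Ev_i=u(\pi^\star)\ge u_+$. Its equality case applies to $\pi_i'$, so

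$$
\mathbb E[p_i\mid\sigma_i,\pi_i']=u_+-(1-\gamma_i)(u_+-u_-).
$$

It follows that $\mathbb E[v_i-p_i]\ge\Delta\Pr[\gamma_i=0]$. If $\bar q$ is the average of $\Pr[\gamma_i=0]$ over the reporting voters, then

$$
\mathbb ES_{ab}\ge\Delta\bar q\ge0.
$$

Suppose $n_{ab}\ge n_0$, and put $t=\sqrt{2L/n_{ab}}\le\Delta/8$. By Hoeffding's inequality, $S_{ab}>\Delta\bar q-t$ except with probability $e^{-L}$. On this event, step 2 of the algorithm does not apply. There are two cases.

- If $\bar q\ge1/4$, then $S_{ab}>\Delta/4-t\ge t$, and step 1 declares $a\succ b$.
- If $\bar q<1/4$, a strict majority of the guesses is correct except with probability $e^{-n_{ab}/8}\le e^{-L}$.

The pair is therefore decided incorrectly with probability at most $2e^{-L}$. A union bound proves (a).

For (b), an exchange changes the probability of a ballot by a factor of at most $e^{B+2\beta m}$. Map each ballot to one in which $a,b$ are consecutive, by exchanging $b$ with the alternative just below $a$, or just above $a$ if $a$ is last. Each image has fewer than $m$ preimages. Hence a voter reports on the pair with probability at least $\rho=e^{-B-2\beta m}/m$.

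Since $n\rho\ge2n_0$, a Chernoff bound gives $\Pr[n_{ab}<n_0]\le e^{-n_0/4}\le e^{-L}$. The total failure probability is at most $3Ne^{-L}\le\delta$.

For the converse, fix $\pi$ and draw the truth uniformly from its $m-1$ neighbors under adjacent swaps. The ballot distribution of each neighbor has Kullback-Leibler divergence $\beta\tanh(\beta/2)\le\beta^2/2$ from that of $\pi$. By Fano's inequality, success with probability $1/2$ requires

$$
n\beta^2/2+\ln2\ge\tfrac12\ln(m-1).
$$

Finally, $\beta\le2(1-\phi)$ when $\phi\ge1/2$. ∎

### A.5 Proof of Theorem 5

Index $M=m!$ records by rankings. Let $R_\pi=(\xi_{\pi,\sigma})_\sigma$ have independent uniform entries in $\{1,2\}$. Set $D(\pi,\pi)=0$ and $D(\pi,\sigma)=\xi_{\pi,\sigma}$ otherwise. This is a quasi-metric, so $\Pr_s(\sigma\mid\pi)\propto e^{-D(\pi,\sigma)}$ is SP-correct by Theorem 1.

Let $Y=\pi^\star$ be uniform, and let $\mu(Y,R_Y)(\sigma)\propto e^{-\xi_{Y,\sigma}}$. This distribution is within total variation distance $e^2/m!$ of the true ballot distribution, so replacing all ballots changes probabilities by $o(1)$.

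Apply Lemma 3 with $\Gamma=e$ and $s_m=2^m$. Expression (3) is $o(1)$. Here $\mu(Y,R)$ depends only on $R$, so $\widehat\pi'$ is independent of $Y$. The success probability, averaged over the records, is therefore $o(1)$.

By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. Uniformly over $\pi\ne\pi'$, each of the four values of $(\xi_{\pi,\sigma},\xi_{\pi',\sigma})$ occurs for a $1/4+o(1)$ fraction of the $\sigma$. The set where this value is $(1,2)$ then has probabilities under $\pi$ and $\pi'$ that differ by $\frac12\tanh\frac12+o(1)>\frac15$.

Choose records with this property for which the protocol's success probability is $o(1)$. Any two ballot distributions then have Bhattacharyya coefficient at most $\sqrt{24/25}$. Maximum likelihood from $n$ ballots errs with probability at most $m!\,(24/25)^{n/2}$, which is $o(1)$ for a suitable $n=O(m\log m)$. ∎

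### A.6 Swap Lemma and Separation of Vote Shares

*Proof of Lemma 1.* Let $x=\ln(h(\sigma^{ab})/h(\sigma^{ba}))$, so that $|x|\le B$. Suppose $\pi$ has $a$ above $b$, and consider $d(\sigma^{ba},\pi)-d(\sigma^{ab},\pi)$.

The pair $\{a,b\}$ contributes $1$. An alternative between $a$ and $b$ in the ballot contributes $2$ if it also lies between them in $\pi$, and $0$ otherwise. No other comparison changes. So if $j$ alternatives lie between $a$ and $b$ in both rankings, then

$$
\ln\frac{u(\pi)}{1-u(\pi)}=x+\beta(1+2j).
$$

If $\pi$ has $b$ above $a$, the right side is $x-\beta(1+2j)$. Define $u_\pm$ to have log-odds $x\pm\beta$. Then

$$
u_+-u_-=\frac{\sinh\beta}{\cosh\beta+\cosh x}\ge\Delta.
$$

Finally, $j=0$ if the pair is consecutive in either ranking. ∎

*Proof of Lemma 2.* Choose $a,b$ such that $\pi$ has $a$ above $b$ and $\pi'$ does not. The function

$$
\mathbf 1[\chi_{ab}(\sigma)=1]-(u_++u_-)/2,
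$$

with $u_\pm$ taken from the cell of $\sigma$, has values in $[-1,1]$. By Lemma 1, its mean is at least $\Delta/2$ under $\pi$ and at most $-\Delta/2$ under $\pi'$. The two ballot distributions are thus at total variation distance at least $\Delta/2$. By Pinsker's inequality, the sum of their two Kullback-Leibler divergences is at least $\Delta^2$.

By (2), that sum equals

$$
\beta\,(\mathbb E_\pi-\mathbb E_{\pi'})\big[d(\sigma,\pi')-d(\sigma,\pi)\big].
$$

This is at most $2\beta N\le\beta m^2$ times the largest difference in pairwise vote shares. ∎

### A.7 Lookup Lemma

*Proof of Lemma 3.* Let $t=\lceil\Gamma\ln(mW)\rceil$. For each voter and each subset $T$ with $|T|\le k$, draw $t$ independent uniform rankings of $T$, called *candidates*, and $t$ independent uniform numbers in $[0,1]$. Let $\omega$ collect these draws and the random coins of the aggregator and the voters. It is independent of the records and of $Y$.

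Let $\mathcal T$ be the table of each voter's answer on each of her candidates. It is a function of $\omega$ and the records, and it has at most $Ws_kt$ bits.

We simulate the protocol from $\omega$, $\mathcal T$ and $\mu=\mu(Y,R_Y)$. When voter $i$ is shown $T$, examine her candidates for $T$ in order. Accept a candidate $\nu$ with probability $|T|!\,\mu(\sigma|_T=\nu)/\Gamma$, and read from $\mathcal T$ her answer on the first accepted candidate.

The choice of $T$ does not involve her draws. Given the past, the accepted candidate therefore has exactly the required distribution. Each candidate is accepted with probability $1/\Gamma$, so some voter runs out of candidates with probability at most $ne^{-t/\Gamma}\le1/m$. Thus, except with probability $1/m$, the output can be coupled to equal a fixed function $\Phi(\omega,\mathcal T,\mu)$.

The records are independent of each other and of $\omega$. Their mutual information with the table consequently satisfies

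$$
\sum_{y=1}^MI(R_y;\omega,\mathcal T)\le I(R_1,\dots,R_M;\mathcal T\mid\omega)\le Ws_kt.
$$

Since $Y$ is uniform and independent of the records and $\omega$, the Kullback-Leibler divergence of $(Y,R_Y,(\omega,\mathcal T))$ from the product of its three marginals is

$$
\frac1M\sum_{y=1}^M I(R_y;\omega,\mathcal T)\le\frac{Ws_kt}{M}.
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{Ws_kt/M}$. Under the product law, $\widehat\pi'=\Phi(\omega,\mathcal T,\mu(Y,R))$ is conditionally independent of $(Y,R)$ given $\mu(Y,R)$. Adding the two errors gives (3). ∎
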